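\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{A Note on the Power of Truthful-in-Expectation Mechanisms\\ for a Problem with an FPTAS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider choosing one of $m$ locations on a line for $n$ players with double-peaked valuations. Welfare maximization in this setting has a deterministic FPTAS. We prove that for fixed $n\ge2$, $R\ge1$ and $\epsilon>0$, every truthful-in-expectation mechanism that finds an $R$-approximation with probability at least $1/n+\epsilon$ uses $\tilde\Omega(\sqrt m)$ bits of communication in the worst case. Payments are unrestricted, and values of $O(\log m)$ bits suffice. Hence the ratio $n$ of random dictatorship is optimal under worst-case polynomial communication. This extends Dobzinski's unbounded separation from deterministic to truthful-in-expectation mechanisms, in a natural setting. The worst-case measure is necessary, as we also give a truthful-in-expectation FPTAS that runs in expected polynomial time. For the larger class of valuations of bounded variation, which has an approximation scheme with fully polynomial communication, we show that even the expected communication must be $\tilde\Omega(m)$.
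\end{abstract}

\section{Introduction}

How much welfare does an efficient algorithm lose if it must also be truthful? Lavi, Mu'alem, and Nisan \cite{LMN03} found a problem with an FPTAS for which efficient deterministic mechanisms lose a factor of $2$. Papadimitriou, Schapira, and Singer \cite{PSS08} obtained a polynomial gap for combinatorial public projects. Dobzinski \cite{D09} then constructed a two-player problem, extended multi-unit auctions, that has an FPTAS although no efficient deterministic truthful mechanism has a bounded ratio. He asked for a natural setting with the same property.

Randomization often removes such gaps. Multi-unit auctions have a truthful-in-expectation FPTAS, and so does a variant in which efficient universally truthful mechanisms cannot beat $2$ \cite{DD09}. Dughmi and Roughgarden \cite{DR10} give such schemes, in expected polynomial time, for packing problems that have an FPTAS. The lower bounds for truthfulness in expectation in \cite{D11,DuV11,DoV12} concern submodular problems, which have no approximation scheme, and they restrict the queries or use complexity assumptions. The communication separations of \cite{AKSW20,RTWZ24} give constant gaps for deterministic or universally truthful mechanisms. The larger gaps of \cite{DRV22,Q26} need the stronger requirement that the protocol itself has dominant strategies.

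In this note we show that for a simple location problem with an FPTAS, a truthful-in-expectation mechanism with worst-case polynomial communication cannot obtain \emph{any} bounded ratio with probability $1/n+\epsilon$ (Theorem~\ref{thm:main}). The threshold $1/n$ is exact. Random dictatorship, which picks the favorite location of a random player, finds an $n$-approximation with probability at least $1/n$. Its expected ratio is $n$, and the theorem shows that this is optimal too. We know of no earlier published communication bound that separates an FPTAS for welfare from truthfulness in expectation. Section~\ref{sec:expected} treats expected communication.

\vspace{0.1in}\noindent\textbf{The Setting}: there are $n\ge2$ players and $m\ge 2$ locations $[m]=\{1,\dots,m\}$. Player $i$ has a private valuation $v_i:[m]\to\{0,\dots,H\}$. It is \emph{double-peaked}: $[m]$ splits into two intervals, on each of which $v_i$ weakly increases and then weakly decreases. (A more special form of double-peaked preferences is studied, without money, in \cite{FLZZ15}.) We seek a location $t$ that maximizes the welfare $\sum_iv_i(t)$. A location is an \emph{$R$-approximation} if its welfare is at least $OPT/R$.

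\vspace{0.1in}\noindent Polynomial means polynomial in $n$, $\log m$ and $\log H$. Our algorithms for this setting ask for the turning points of each valuation and then make value queries. The lower bound allows arbitrary communication. It uses only \emph{almost monotone} valuations, those that are monotone after one location is deleted. All of them are double-peaked. They are the valuations of \cite{D09} with one important difference: there, the direction in which a player's valuation is monotone is fixed, and here it is private.

\section{Preliminaries: Truthfulness in Expectation and Disjointness}

We view valuations and distributions over locations as vectors in $\mathbb R^m$. We write $e_a$ for the $a$-th unit vector, and $F_S$ for the probability of a set $S$ under a distribution $F$. Logarithms are binary, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Protocols have public coins, and the transcript and the coins determine the output. Let $f(v_1,\dots,v_n)$ be the distribution of the output.

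\begin{definition}
The mechanism $f$ is \emph{truthful in expectation} if there are expected payments $p_i$ such that for all $i$, $v_i$, $v_i'$ and $v_{-i}$,
\[
\ip{v_i}{f(v_i,v_{-i})}-p_i(v_i,v_{-i})\ge \ip{v_i}{f(v'_i,v_{-i})}-p_i(v'_i,v_{-i}).
\]
\end{definition}

The lower bounds do not require the protocol to compute the payments.

We let $f$ accept a real almost monotone vector $v$ by feeding it $\lfloor v\rfloor-\min_t\lfloor v(t)\rfloor$, provided that these values are at most $H$. The inequality above then holds with an additive error of $1$. Moreover, $f_a$ is nondecreasing in $v_i(a)$, with no error. Indeed, raising $v_i(a)$ either leaves the rounded valuation unchanged, or adds to it a positive multiple of $e_a$ and a constant. In the second case, add the two truthfulness inequalities. We call this property \emph{monotonicity}. The next definition and lemma handle the rounding error elsewhere.

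\begin{definition}
A map $F$ from a set of vectors to distributions is \emph{$\kappa$-truthful} if there are prices $P$ such that $(F,P)$ is measurable, takes finitely many values, and satisfies $\ip u{F(u)}-P(u)\ge\ip u{F(u')}-P(u')-\kappa$ for all $u,u'$.
\end{definition}

Part (b) below is an approximate form of the standard fact that the allocation is the gradient of the utility \cite{R87}.

\begin{lemma}\label{lem:basic}
Let $F$ be $\kappa$-truthful, where $0<\kappa\le1$.
\begin{enumerate}
\item[(a)] $\ip{u'-u}{F(u')-F(u)}\ge-2\kappa$. In particular, if $u'-u=be_a+r$ with $b>0$, then $F_a(u')\ge F_a(u)-2(\|r\|_\infty+\kappa)/b$.
\item[(b)] Let $\Lambda\ge1$, and let $\phi(p,q)$ be smooth and supported in $[-\Lambda,\Lambda]^2$. Let $u(p,q)$ be a smooth family of vectors that lies in the domain of $F$ on the support of $\phi$. Suppose that the first and second derivatives of $\phi$ and of each coordinate of $u$ are bounded by $\Lambda$ on $[-2\Lambda,2\Lambda]^2$. Then
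\[
\Big|\int \phi_q\ip{\partial_pu}{F(u)}-\phi_p\ip{\partial_qu}{F(u)}\;dp\,dq\Big|=O(\Lambda^4\sqrt\kappa).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), add the inequalities for $u$ and $u'$. For (b), put $U(p,q)=\max_{u'}(\ip{u(p,q)}{F(u')}-P(u'))$. This function is $\Lambda$-Lipschitz in each variable. Outside the support of $\phi$, let $F(u)$ stand for the distribution of a maximizer. Let $D^+U$ and $D^-U$ be the forward and backward difference quotients in $p$, with step $\sqrt\kappa$. By $\kappa$-truthfulness and Taylor's theorem, on $[-\Lambda,\Lambda]^2$ we have
\[
D^-U-2\Lambda\sqrt\kappa\le\ip{\partial_pu}{F(u)}\le D^+U+2\Lambda\sqrt\kappa .
\]
The integral of $D^+U-D^-U$ over $p\in[-\Lambda,\Lambda]$ telescopes to at most $2\Lambda\sqrt\kappa$. Hence the $L^1$ distance between $\ip{\partial_pu}{F(u)}$ and $D^+U$ on the square is $O(\Lambda^3\sqrt\kappa)$. Also, $D^+U$ is an average of shifts of $\partial_pU$ by at most $\sqrt\kappa$, and $\phi_q$ is $\Lambda$-Lipschitz in $p$. Therefore
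\[
\int\phi_q\ip{\partial_pu}{F(u)}=\int\phi_q\,\partial_pU+O(\Lambda^4\sqrt\kappa)=-\int\phi_{pq}U+O(\Lambda^4\sqrt\kappa).
\]
Exchange $p$ and $q$ and subtract.
\end{proof}

The only external result that we use is the corruption lemma for set disjointness.

\begin{lemma}[Razborov \cite{R92}]\label{lem:razborov}
For $b\in\{0,1\}$, let $\nu_b$ be the uniform distribution on pairs $(S,S')$ of $r$-element subsets of $[4r-1]$ with $|S\cap S'|=b$. There is a constant $\gamma>0$ such that for all large $r$, every combinatorial rectangle $\mathcal R$ satisfies $\nu_1(\mathcal R)\ge\gamma\,\nu_0(\mathcal R)-2^{-\gamma r}$.
\end{lemma}

\section{The Power of Truthful-in-Expectation Mechanisms vs.\ Algorithms}\label{sec:main}

The proof in \cite{D09} goes through affine maximizers. We use no characterization. Suppose that Alice values only a random location $a$. We show that Bob can hardly reduce the probability of $a$ by doubling his objection to it. Repeated doubling, somewhat like the gap amplification of \cite{DuV11}, shows that Alice does about as well against strong opponents as against weak ones. But $n$ players who want different locations cannot each win with probability above $1/n$.

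The doubling step has three parts. First, if both players' valuations are ramps at a common random position, the outcome is rarely on the ramp. Second, by the hardness of disjointness, a small spike hidden in the ramp is selected more rarely still. Third, a differential equation carries this information from steep ramps, which hide the spike, to flat ones, which do not. This is John's equation, whose role in mechanism design was pointed out by Galichon \cite{G21}.

We first fix notation. Let $N$ be the largest odd integer with $N^2+N\le m$. Let $f$ be a truthful-in-expectation mechanism for almost monotone valuations that always uses at most $C$ bits. In the next three lemmas we assume that
\begin{equation}\label{eq:assume}
C+\log m\le\eta^{14}N,
\end{equation}
where $\eta>0$ is below a small absolute constant. In particular $N\ge\eta^{-14}$ is large.

Let $Q=m^{c_0}$ for a large absolute integer $c_0$. Fix two players, Alice and Bob, and the valuations of all the others. Fix also a nondecreasing vector $w$ and scales $s,D\ge Q$, with $H\ge4m^2\max(s,D,\|w\|_\infty)$. Let $F(u,v)$ be the output distribution when Alice has $su$ and Bob has $w+Dv$. Its domain consists of the pairs in which $u$ is almost monotone, $v$ is nondecreasing after one location is deleted, and $\|u\|_\infty,\|v\|_\infty\le m^2$.

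The map $F$ is $(1/Q)$-truthful in each argument; for Bob, absorb $\ip wF$ into the price. Every error below that comes from $\kappa=1/Q$ is at most $m^{O(1)}/\sqrt Q$, with an exponent that does not depend on $c_0$. We choose $c_0$ so that these errors are below $m^{-10}$, and call them \emph{negligible}.

For real $\ell$, define the ramp $g_\ell$ and its slope $h_\ell=-\partial_\ell g_\ell$ by
\[
g_\ell(t)=\frac1{1+e^{\ell-t/N}},\qquad h_\ell(t)=g_\ell(t)(1-g_\ell(t)).
\]
Since $|\partial_\ell h_\ell|\le h_\ell$, in every coordinate we have
\begin{equation}\label{eq:shift}
e^{-|z|}h_\ell\le h_{\ell+z}\le e^{|z|}h_\ell .
\end{equation}
Choose $\ell$ uniformly from $\{0,1/N,\dots,(N^2-1)/N\}$, and let $I=\{\ell N+1,\dots,\ell N+N\}$. On $I$ we have $h_\ell\ge1/6$. Each step of $g_\ell$ that touches $I$ has height at least $1/(6N)$. So $g_\ell$ remains increasing if its coordinates in $I$ are changed by at most $\tau=1/(20N)$.

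A \emph{box} is a set $\{(\alpha,\beta):\alpha_0\le|\alpha|\le2\alpha_0,\ \beta_0\le\beta\le2\beta_0\}$ with $\alpha_0,\beta_0\in[1/m,m]$.

\begin{lemma}\label{lem:ramp}
Fix a box and $d\ge1/N$. There is a function $\mu(\alpha,\beta,\ell)$, with average $O(d)$ over the box and the choice of $\ell$, such that $F_I(u,v)\le\mu(\alpha,\beta,\ell)$ for every pair in the domain that satisfies, coordinatewise,
\[
|u-\alpha g_\ell|\le d|\alpha|h_\ell,\qquad |v-\beta g_\ell|\le d\beta h_\ell .
\]
\end{lemma}

\begin{proof}
If $d\ge10^{-4}$, take $\mu=1$. Otherwise, for real $\ell_1,\ell_2$, put
\[
z=\ell_1-\ell_2,\qquad M=\ip{h_{\ell_2}}{F(\alpha g_{\ell_1},\beta g_{\ell_2})}\in(0,1).
\]

\emph{Reduction to exact ramps.} Choose $d_1\in[10d,11d]$ and $d_2\in[4d,5d]$ uniformly and independently. Set $\ell_1=\ell-\operatorname{sign}(\alpha)d_1$ and $\ell_2=\ell-d_2$. By \eqref{eq:shift},
\[
d|\alpha|h_\ell\le\alpha g_{\ell_1}-u\le23d|\alpha|h_\ell,\qquad
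d\beta h_\ell\le\beta g_{\ell_2}-v\le23d\beta h_\ell .
\]
Apply Lemma~\ref{lem:basic}(a) to each player in turn, and then use \eqref{eq:shift}. This gives $\ip{h_\ell}{F(u,v)}\le2\cdot23^2M$, up to a negligible error. We may therefore take $\mu=12\cdot23^2\,\E_{d_1,d_2}M+1/N$.

Since $d\ge1/N$, the pair $(\ell_2,z)$ has density $O(1/(Nd))$ for each $\alpha$. It satisfies $\ell_2\in[-1,N]$ and $5d\le|z|\le16d$. Let $\mathcal T$ be the product of this region with the box. It remains to prove that
\begin{equation}\label{eq:target}
\int_{\mathcal T}M=O(N\alpha_0\beta_0d^2).
\end{equation}

\emph{An identity from translating the ramps.} Now regard $\alpha$, $\beta>0$, $\ell_1$ and $\ell_2$ as free variables. Let $\chi$ be a smooth cutoff that equals $1$ on $[-1,N]$, vanishes outside $[-2,N+1]$, and has $\int|\chi'|=2$. Let $\phi=\chi(\ell_2)\psi(\alpha,\beta,z)$, with $\psi\ge0$ chosen below. Apply Lemma~\ref{lem:basic}(b) to the families $\alpha g_{\ell_1}$ and $\beta g_{\ell_2}$, and integrate over the other player's variables. We find that both
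\[
\int\phi_{\ell_1}\ip{g_{\ell_1}}F+\alpha\phi_\alpha\ip{h_{\ell_1}}F
\qquad\text{and}\qquad
\int\phi_{\ell_2}\ip{g_{\ell_2}}F+\beta\phi_\beta\ip{h_{\ell_2}}F
\]
are negligible. By \eqref{eq:shift}, $\ip{h_{\ell_1}}F=\lambda_1M$ and $\ip{g_{\ell_1}-g_{\ell_2}}F=-\lambda_2zM$ for functions $\lambda_1,\lambda_2$ with values in $[e^{-|z|},e^{|z|}]$. Adding the two integrals gives, up to a negligible error,
\begin{equation}\label{eq:flow}
\int\chi M\,\mathcal D\psi=-\int\chi'\psi\,\ip{g_{\ell_2}}F,
\qquad\text{where }\ \mathcal D=\lambda_1\alpha\partial_\alpha+\beta\partial_\beta-\lambda_2z\partial_z .
\end{equation}

\emph{The test function.} Put
\[
P_1=\ln\Big|\frac{\alpha z}{\alpha_0d}\Big|,\qquad P_2=\ln\Big|\frac{\beta z}{\beta_0d}\Big|,\qquad E=P_1^2+P_2^2-200|z|,\qquad\psi=\rho(|z|)\,\theta(E).
\]
Here $\theta$ is smooth and nonincreasing, equal to $1$ up to $25$ and to $0$ from $26$ on. The function $\rho$ is smooth, has values in $[0,1]$, and vanishes outside $[4d,1/200]$. It is nondecreasing up to $1/400$, with $\rho'=\Omega(1/d)$ on $[5d,16d]$, and $|\rho'|=O(1)$ beyond $1/400$.

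On $\mathcal T$ we have $E\le2(\ln32)^2<25$, so $\theta(E)=1$ there. On the support of $\psi$ we have $|P_1|,|P_2|\le6$. So the section of the support at a given $z$ has area $O(\alpha_0\beta_0d^2/z^2)$, and the right side of \eqref{eq:flow} is $O(\alpha_0\beta_0d)$ in absolute value. Also, $|\lambda_1-1|$ and $|\lambda_2-1|$ are at most $2|z|$ on the support, and hence
\[
\mathcal DE=2P_1(\lambda_1-\lambda_2)+2P_2(1-\lambda_2)+200\lambda_2|z|\ge(-48-24+100)|z|\ge0 .
\]
Thus $\mathcal D\psi\le-\lambda_2|z|\rho'(|z|)\theta(E)$, and \eqref{eq:flow} yields
\[
\int\chi M\lambda_2|z|\rho'(|z|)\,\theta(E)\le O(\alpha_0\beta_0d).
\]
The integrand is nonnegative for $|z|\le1/400$, and it is $\Omega(M)$ on $\mathcal T$. The part with $|z|>1/400$ contributes $O(N\alpha_0\beta_0d^2)$ in absolute value. Since $Nd\ge1$, we obtain \eqref{eq:target}.
\end{proof}

We now hide a location in the ramp. Choose $a$ uniformly from $I$. Let $\xi$ be $1$ on a uniformly random half of $I\setminus\{a\}$, $-1$ on the other half, and $0$ elsewhere. The vector $G=g_\ell+\tau\xi$ is increasing and has coordinates in $[0,1]$. Define
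\[
A(x,\alpha,y,\beta)=\E_{\ell,a,\xi}\,F_a(\alpha G+xe_a,\ \beta G+ye_a).
\]
By monotonicity, $A$ is nondecreasing in $x$ and in $y$.

\begin{lemma}\label{lem:hidden}
Let $x\in[-1,2]$ and $y\in[-4,0]$. The average of $A(x,\alpha,y,\beta)$ over a box is
\begin{enumerate}
\item[(i)] $O(1/\alpha_0+1/N)$ in all cases;
\item[(ii)] $O(\eta^7/N)$ if $x\le\alpha_0/(40N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), raise $x$ to $2$ and $y$ to $0$, and apply Lemma~\ref{lem:ramp} with $d=1/N+12/\alpha_0$.

For (ii), fix $\alpha,\beta,\ell$, and let $\mu$ be the bound of Lemma~\ref{lem:ramp} for $d=1/N$. It suffices to show that $a$ is selected with probability $O(\eta^7\mu+m^{-10})$. For $X\subseteq I$, let $\sigma_X$ be $1$ on $X$, $-1$ on $I\setminus X$, and $0$ elsewhere. Put
\[
u_X=\alpha g_\ell+\tau|\alpha|\sigma_X,\qquad v_X=\beta g_\ell+\tau\beta\sigma_X,\qquad u^\circ=\alpha G+\tfrac12\tau|\alpha|e_a .
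\]
These vectors are monotone, and $F_I\le\mu$ on each pair of them used below. Raise $x$ to $\tau|\alpha|/2$ and $y$ to $\tau\beta$. We must then bound $\E F_a(u^\circ,v_Y)$, where $Y=\{a\}\cup\{t:\xi(t)=1\}$. Note that $(a,Y)$ determines $u^\circ$.

If $\alpha>0$, then $F_a(u^\circ,v_Y)\le F_a(u_Y,v_Y)$ by monotonicity. Given $Y$, the location $a$ is uniform in $Y$. So the expectation is at most $2\mu/N=O(\eta^7\mu)$.

Suppose that $\alpha<0$. Put $k=\lceil\eta^{-7}\rceil$ and $r=\lceil(C+10\log m)/\gamma\rceil$. By \eqref{eq:assume}, $kr=O(\eta^7N)$. Partition $I$ uniformly at random into $\{a\}$, $4r-1$ numbered groups of size $k$, and sets $Z,Z'$ with
\[
|Z|=(N-1)/2-k(3r-1),\qquad|Z'|=(N-1)/2-kr .
\]
Draw $(S,S')\sim\nu_b$. Let $X$ consist of $a$, $Z$ and the groups numbered by $S$. Let $Y$ consist of $a$, $Z'$ and the groups numbered by $S'$. Set $\pi_b=\E F_a(u_X,v_Y)$.

For $b=1$, the set $X\cap Y$ has $k+1$ elements, and given $(X,Y)$ the location $a$ is uniform in it. Hence $\pi_1\le\mu/(k+1)$. For a fixed partition and fixed coins, the pairs $(S,S')$ on which the protocol outputs $a$ form a disjoint union of at most $2^C$ rectangles. Lemma~\ref{lem:razborov} gives $\pi_1\ge\gamma\pi_0-2^{C-\gamma r}$. Therefore $\pi_0=O(\eta^7\mu+m^{-10})$.

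For $b=0$, the pair $(a,Y)$ has the same distribution as before. Given this pair, $K=I\setminus(X\cup Y)$ is a uniform subset of $I\setminus Y$ of size $k(2r-1)$. Hence $\E F_K(u^\circ,v_Y)=O(\mu kr/N)=O(\eta^7\mu)$. Finally,
\[
u_X-u^\circ=\tau|\alpha|\big(\tfrac12e_a-2\cdot\mathbf 1_K\big).
\]
By Lemma~\ref{lem:basic}(a), $F_a(u^\circ,v_Y)\le F_a(u_X,v_Y)+4F_K(u^\circ,v_Y)$ up to a negligible error. Taking expectations completes the proof.
\end{proof}

Next comes the doubling step. Its two test functions mimic the first two moment conditions for the Radon transform \cite{H99}.

\begin{lemma}\label{lem:double}
$\E_a F_a\big((1+3\eta)e_a,-2e_a\big)\ge\E_a F_a(e_a,-e_a)-O(\eta)$.
\end{lemma}

\begin{proof}
Let $\phi(x,\alpha,y,\beta)$ be either of the test functions below. For fixed $\ell,a,\xi$, apply Lemma~\ref{lem:basic}(b) to Alice with $\phi_y$ and to Bob with $\phi_x$. Both $\int\phi_{\alpha y}F_a-\phi_{xy}\ip GF$ and $\int\phi_{x\beta}F_a-\phi_{xy}\ip GF$ are negligible. Subtracting and averaging, we get John's equation up to a negligible error:
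\begin{equation}\label{eq:john}
\int A\,\phi_{\alpha y}=\int A\,\phi_{x\beta}.
\end{equation}

Put $L=80N$ and $T=N/\eta^4$. Note that $\eta\ge1/m$ and $L,T\le m/2$. We use the following smooth functions.
\begin{itemize}
\item $X_0(x)$ and $X_1(x)$ are probability densities on $[-1,0]$ and $[1+\eta,1+2\eta]$. Likewise, $B_0(\beta)$ and $B_1(\beta)$ are probability densities on $[\eta,2\eta]$ and $[T,2T]$. All four are rescalings of one fixed bump.
\item $\bar X$ and $\bar B$ are the compactly supported antiderivatives of $X_0-X_1$ and $B_0-B_1$. Their values are in $[0,1]$.
\item $K(\alpha)\in[0,1]$ equals $1$ on $[-L,L]$, vanishes outside $[-2L,2L]$, and has $|K'|=O(1/L)$.
\item $Y(y)$ vanishes outside $[-4,0]$. It increases on $[-4,-3]$, equals $1$ on $[-3,-1/2]$, and decreases on $[-1/2,0]$.
\end{itemize}
Define $J_b=-\int X_1KY'B_b\,A$ for $b\in\{0,1\}$. We claim that $J_0=O(\eta^3)$. To estimate an integral we cover its $(\alpha,\beta)$ range by dyadic boxes. On the remaining strip $|\alpha|\le1/m$ we use $A\le1$. Lemma~\ref{lem:hidden}(ii) applies wherever $x\le0$, and also on the support of $K'$, where $\alpha_0=L$.

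First take $\phi=\bar XKY'\bar B$. Equation \eqref{eq:john} reads
\[
\int\bar XK'Y''\bar B\,A=J_0-J_1+\int X_0KY'(B_0-B_1)\,A .
\]
The left side is $O(T\eta^7/N)=O(\eta^3)$. The last integral is $O(L\eta^7/N+1/m)=O(\eta^7)$. So $|J_0-J_1|=O(\eta^3)$.

Now take $\phi=X_1\,\alpha K\,YB_1$. Equation \eqref{eq:john} reads
\[
-J_1+\int X_1\,\alpha K'\,Y'B_1\,A=\int X_1'\,\alpha K\,YB_1'\,A .
\]
The integral on the left is $O(L\eta^7/N)=O(\eta^7)$. By Lemma~\ref{lem:hidden}(i), the average over $\beta\in[T,2T]$ of $\int_{-2L}^{2L}|\alpha|A\,d\alpha$ is $O(L+L^2/N)=O(N)$. Since $\int|X_1'|=O(1/\eta)$ and $|B_1'|=O(1/T^2)$, the right side is $O(N/(\eta T))=O(\eta^3)$. This proves the claim.

By monotonicity, $-\int Y'A\,dy\ge A(x,\alpha,-\frac12,\beta)-A(x,\alpha,-3,\beta)\ge0$. So we may restrict the integral $J_0$ to $\alpha\in[0,\eta^2]$ without increasing it. Hence there are $x\in[1+\eta,1+2\eta]$, $\alpha\in[0,\eta^2]$ and $\beta\in[\eta,2\eta]$ with
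\[
A(x,\alpha,-\tfrac12,\beta)\le A(x,\alpha,-3,\beta)+O(\eta).
\]
Finally, we have
\begin{align*}
F_a(e_a,-e_a)&\le F_a(\alpha G+xe_a,\ \beta G-\tfrac12e_a)+O(\eta),\\
F_a(\alpha G+xe_a,\ \beta G-3e_a)&\le F_a\big((1+3\eta)e_a,-2e_a\big)+O(\eta).
\end{align*}
Each line follows from Lemma~\ref{lem:basic}(a), applied to Alice with $b\ge\eta$ and $\|r\|_\infty\le\eta^2$, and to Bob with $b\ge1/2$ and $\|r\|_\infty\le2\eta$. Take expectations and combine the last three inequalities.
\end{proof}

Without incentives, the rounding algorithm of \cite{D09} carries over. Round every positive value down to a power of $1+\epsilon$. A double-peaked valuation consists of at most four monotone runs, so its rounded version has $O(\epsilon^{-1}\log H)$ constant pieces. Binary search finds them. The rounded welfare is maximized at the left endpoint of some piece of some player, and this location is a $(1+\epsilon)$-approximation.

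\begin{theorem}\label{thm:main}
Welfare maximization with double-peaked valuations has a deterministic FPTAS. On the other hand, there are absolute constants $c,c'>0$ for which the following holds. Let $n\ge2$, $R\ge1$, $0<\epsilon<1$ and $H\ge Rm^{c'}$. Suppose that a truthful-in-expectation mechanism outputs, on every profile, an $R$-approximation with probability at least $1/n+\epsilon$. Then its worst-case communication $C$ satisfies
\[
C+\log m\ \ge\ c\sqrt m\,\Big(\frac{\epsilon}{n\log(mR)}\Big)^{14}.
\]
This holds even if all valuations are almost monotone and have minimum $0$.
\end{theorem}

\begin{proof}
The FPTAS was given above. Put $\eta=c_1\epsilon/(n\log(mR))$ for a small constant $c_1$, and let $c=c_1^{14}/2$. Suppose that the bound fails. Then $m$ is large, $N\ge\sqrt m/2$, \eqref{eq:assume} holds, and $n\le1/\eta\le m$.

Draw $a_1,\dots,a_n$ independently from the distribution of $a$. This distribution gives each location probability at most $N^{-2}$. Independently for all $j$ and $t$, draw $w_j(t)$ uniformly from $\{Qm(t-1),\dots,Qmt-1\}$. Each $w_j$ is increasing and smaller than $Qm^2$. Set
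\[
s_0=\lceil R\rceil nQm^2,\qquad k_0=\lceil\log(s_0m/Q)\rceil=O(\log(mR)).
\]

Fix a player $i$. Give her the valuation $s_0e_{a_i}$, and give each $j\ne i$ the valuation $w_j$. Only $a_i$ is an $R$-approximation, so it is selected with probability at least $1/n+\epsilon$. We follow this probability, averaged over all the draws, while we do the following for each $j\ne i$ in turn.
\begin{enumerate}
\item Replace $w_j$ by $w_j-Qe_{a_i}$. Given all the other draws, these two valuations are at total variation distance $1/m$. So we lose at most $1/m$.
\item Apply Lemma~\ref{lem:double} $k_0$ times, with $i$ as Alice, $j$ as Bob, $w=w_j$, and $D=Q,2Q,4Q,\dots$. We do this conditionally on all draws except $a_i$. Each application doubles Bob's dip at $a_i$, multiplies the height $s$ of Alice's spike by $1+3\eta$, and loses $O(\eta)$.
\item Bob now has $w_j-De_{a_i}$ with $s_0m\le D\le2s_0m$. Replace this by $2s_0e_{a_j}$. By Lemma~\ref{lem:basic}(a), applied to $f$ with $\kappa=1$, we lose $O(s_0/D)=O(1/m)$.
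\end{enumerate}
If $c_1$ is small enough, then $s\le s_0(1+3\eta)^{nk_0}\le2s_0$ throughout, and the total loss $O(nk_0\eta)$ is at most $\epsilon/2$. The requirement on $H$ is met with $c'=c_0+7$. At the end we raise $s$ to $2s_0$, which loses nothing.

We have reached the profile $(2s_0e_{a_1},\dots,2s_0e_{a_n})$, which does not depend on $i$. On it, $\E f_{a_i}\ge1/n+\epsilon/2$ for every $i$. But $\sum_if_{a_i}$ is at most $1$ plus the number of pairs $i<j$ with $a_i=a_j$. Hence $1+n\epsilon/2\le1+n^2/(2N^2)$, that is, $\epsilon/n\le N^{-2}$. This contradicts $\epsilon/n\ge\eta\ge N^{-1/14}$.
\end{proof}

The theorem also determines the best expected ratio. If the expected welfare is at least $(1/n+\epsilon)OPT$, then the output is a $(2/\epsilon)$-approximation with probability at least $1/n+\epsilon/2$. So for each fixed $n$, any constant ratio below $n$ requires $\Omega(\sqrt m/\log^{14}m)$ bits in the worst case, with a constant that depends on $n$ and the ratio. Random dictatorship is universally truthful and has expected welfare at least $\frac1n\sum_i\max_tv_i(t)\ge OPT/n$.

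\section{The Power of Expected vs.\ Worst-Case Communication}\label{sec:expected}

One may also ask for efficiency only in expectation over the coins, on every profile. For double-peaked valuations this changes the answer from $n$ to $1+\epsilon$. The mechanism below combines the dyadic lotteries of Dobzinski and Dughmi \cite{DD09} with a random perturbation in the spirit of \cite{DR10}.

\begin{theorem}\label{thm:upper}
For double-peaked valuations and $0<\epsilon<1$, there is a truthful-in-expectation mechanism with expected welfare at least $\frac{1-\epsilon}{1+\epsilon}OPT$ and expected running time $poly(n,\log m,\log H,1/\epsilon)$.
\end{theorem}

\begin{proof}
We may assume that $1/\epsilon$ is an integer and $H\ge2$. Let $k=\lfloor\log m\rfloor$ and $\delta=\epsilon/k$. Let $\lambda(t)$ be the exponent of $2$ in $t$, and put $q(t)=(1+\delta)^{\lambda(t)-k}\in[1-\epsilon,1]$. Draw independent uniform weights $\omega_i\in\{1+\epsilon j/m:j\in[m]\}$. Set $\tilde v_i=v_i-v_i(1)$ and $W=\sum_i\omega_i\tilde v_i$.

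Find a location $t$ that maximizes $q(t)W(t)$. Output $t$ with probability $q(t)$, and location $1$ otherwise. If the output is $o$, pay player $i$ the amount $\sum_{j\ne i}\omega_jv_j(o)/\omega_i$. For fixed weights this is weighted VCG over a fixed set of lotteries, so it is truthful in expectation. Comparing with the lottery of an optimal location gives the welfare bound.

To find $t$, record location $1$ as a candidate and search $[m]$ recursively. An interval $J$ has a unique point $t_J$ with the largest $\lambda$; record it as a candidate. Let $\osc_i(J)=\max_Jv_i-\min_Jv_i$, which takes $O(1)$ queries to compute, and let $\osc(J)=\sum_i\osc_i(J)$. If $2\osc(J)>\delta|W(t_J)|$, \emph{split} $J$: search the intervals on the two sides of $t_J$. Otherwise stop.

Stopping is safe, because then $|W(t)-W(t_J)|\le\delta|W(t_J)|$ on $J$. If $W(t_J)\ge0$, every other $t\in J$ has $q(t)W(t)\le q(t)(1+\delta)W(t_J)\le q(t_J)W(t_J)$. If $W(t_J)<0$, then $W\le0=W(1)$ on $J$. So the best candidate is a maximizer.

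The full search tree does not depend on the weights. It has $m$ nodes and at most $k+1$ levels, and the intervals of one level are disjoint. Fix $J$, and condition on all weights except that of a player who maximizes $|\tilde v_i(t_J)|$. A split requires the remaining weight to lie in an interval of length $4\osc(J)/(\delta\max_i|\tilde v_i(t_J)|)$. With the convention $0/0=0$, this gives
\[
\Pr[J\text{ is split}]\le\frac1m+\frac4{\epsilon\delta}\sum_i\min\Big(1,\frac{\osc_i(J)}{|\tilde v_i(t_J)|}\Big).
\]
For each $i$, cut $[m]$ into $O(\log H)$ pieces on which $\tilde v_i$ is monotone, and either vanishes or has a fixed sign and absolute value in one range $[2^j,2^{j+1})$. On one level of the tree, $O(\log H)$ intervals meet more than one piece. The intervals inside one piece contribute a total of at most $1$ to player $i$'s terms. So the expected number of splits is $O(n\epsilon^{-2}\log^2m\log H)$.
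\end{proof}

In a larger domain the separation holds for expected communication as well. Say that $v:[m]\to\{0,\dots,H\}$ has \emph{bounded variation} if $\sum_{t<m}|v(t+1)-v(t)|\le4\max_tv(t)$. Every double-peaked valuation has this property. Here we do not require the minimum of $v$ to be $0$, and the proof uses this freedom.

\begin{theorem}\label{thm:bv}
For valuations of bounded variation and $0<\epsilon<1$, a deterministic one-round protocol obtains welfare $(1-\epsilon)OPT$ with $O(n^2\epsilon^{-1}\log(mH))$ bits. On the other hand, there are absolute constants $c,c'>0$ for which the following holds whenever $n\ge2$, $R\ge1$ and $H\ge Rm^{c'}$. Suppose that on every profile a truthful-in-expectation mechanism uses at most $C$ bits in expectation, and outputs an $R$-approximation with probability at least $1/n+\epsilon$. Then
\[
C+\log m\ \ge\ c\,m\,\Big(\frac{\epsilon}{n\log(mR)}\Big)^{21}.
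\]
\end{theorem}

\begin{proof}
Each player greedily cuts $[m]$ into maximal intervals on which her values differ by at most $\epsilon\max_tv_i(t)/n\le\epsilon\,OPT/n$. There are at most $4n/\epsilon+1$ intervals. She sends their endpoints and her minimum on each. Maximizing the sum of these step functions loses at most $\epsilon\,OPT$.

For the lower bound, define $\eta$ as in Theorem~\ref{thm:main}, and suppose that $C+\log m\le\eta^{21}m$. We can now feed $f$ an arbitrary real vector. Round it as before, and add the least nonnegative integer constant that gives it bounded variation. This multiplies the range of values by at most $m+1$, and it does not change almost monotone vectors. Constants do not affect incentives, so monotonicity and Lemma~\ref{lem:basic} still apply.

No ramp is needed. Let $I$ be a fixed set of $m$ or $m-1$ locations, whichever number is odd. Draw $a$ and $\xi$ as before, replace $g_\ell$ by the constant vector $1/2$, and set $\tau=1/20$. We claim that both estimates of Lemma~\ref{lem:hidden} hold with $1$ in place of $N$.

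Estimate (i) is trivial. For (ii), repeat its proof with $\mu=1$ and with $|I|$ in place of $N$. Before applying Lemma~\ref{lem:razborov}, abort the protocol if it exceeds $C'=\lceil C\eta^{-7}\rceil$ bits. By Markov's inequality this happens with probability at most $\eta^7$, so
\[
\pi_1\ge\gamma(\pi_0-\eta^7)-2^{C'-\gamma r}.
\]
Take $r=\lceil(C'+10\log m)/\gamma\rceil=O(\eta^{14}m)$ and the same $k$. Then $kr=O(\eta^7|I|)$ and $\pi_0=O(\eta^7)$. The rest of that proof gives $A=O(\eta^7)$ for $x\le\alpha_0/40$, as claimed.

Besides monotonicity and Lemma~\ref{lem:basic}, the proof of Lemma~\ref{lem:double} uses only these two estimates, $0\le G\le1$, $1/m\le\eta^7$, and $L,T\le m/2$. It therefore applies with $L=80$ and $T=\eta^{-4}$. The proof of Theorem~\ref{thm:main} starts from an almost monotone profile, so it also goes through, with a larger $c'$. Each location now has probability at most $2/m$, so it ends with $\epsilon/n\le2/m$. This contradicts $\epsilon/n\ge\eta\ge m^{-1/21}$.
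\end{proof}

VCG uses $O(nm\log H)$ bits, so the dependence on $m$ in Theorem~\ref{thm:bv} is optimal up to logarithmic factors. We do not know whether $\sqrt m$ is the right order in Theorem~\ref{thm:main}. Its proof also needs Alice's spike to sit on ramps of both directions. It therefore does not cover single-peaked valuations, or the extended multi-unit auctions of \cite{D09} themselves. We leave these two cases open.

\end{document}
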